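# The price of an unknown Gaussian width: relative loss bounds that are tight to an additive constant in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online regression with the square loss on arbitrary data sequences. The comparison class is the union of the reproducing kernel spaces of the Gaussian kernels $\exp(-\alpha\|x-x'\|^2)$, $0\le\alpha\le s_0$, over a domain of diameter $D$. Let the outcomes lie in $[-1,1]$, and let the learner know bounds $L$ and $H$ on the loss and the norm of the comparator. Put $M=(\sqrt L+H)^2$ and $\rho=s_0D^2$. When the width is known, the LMS algorithm has loss at most $M$. We show that when it is unknown, a two-layer algorithm has loss at most
$$M+4\ln\ln(M+10)+2\ln\ln(\rho+e)+O(1).$$
This bound does not depend on the number of trials, the dimension, or the representation of the comparator. We make no claim that the algorithm is computationally efficient.

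We also prove a lower bound that agrees with this up to an additive absolute constant. It holds on a ball of dimension at least $2M$, when $H\ge1$, $M$ is large and $\ln^2M\le\rho\le\exp(M^{1/200})$.

## 1 Introduction

The centre of this paper is Lemma 4. It shows that a single predictor can serve a whole interval of Gaussian widths, of relative length of order $1/\ln^2M$, at a constant additive cost. Combining such predictors gives our relative loss bound (Theorem 2). A construction in high dimension shows that the bound cannot be improved there by more than a constant (Theorem 3).

The closest earlier result is Herbster's bound for the K-LMS-NET algorithm [1, Theorem 2], which also appears in [2]. Take $\ell$ trials with patterns in a cube and outcomes in $[-1,1]$. That theorem bounds the regret against a comparator $f$ by
$$2H\sqrt L+H^2+8\ln\ell+16\ln\mathcal S(f)+8\ln\rho+O(1).$$
Here $f$ must be a finite kernel expansion, and its *surfeit* $\mathcal S(f)\ge\|f\|$ measures the positive and negative parts of the expansion separately. Under the same kind of tuning we obtain the regret
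$$2H\sqrt L+H^2+4\ln\ln(M+10)+2\ln\ln(\rho+e)+O(1)$$
for every $f$ in the completed spaces. The horizon and the surfeit disappear, and the dependence on $\rho$ becomes doubly logarithmic. In the range of Theorem 3, both coefficients 4 and 2 are exact. The algorithm differs from K-LMS-NET: its first layer consists of minimax strategies, not LMS units. Like [1], we do not address computation.

The term $2H\sqrt L+H^2$ is the optimal single-kernel regret of Cesa-Bianchi, Long and Warmuth [3]. Among later results on choosing a kernel online, Foster et al. [4] give oracle inequalities for a finite list of kernels, and Zhang et al. [5] give regret $O(\sqrt\ell)$ for a continuum of kernels. For one Gaussian kernel in fixed dimension, Jézéquel, Gaillard and Rudi [6] give regret polylogarithmic in $\ell$, with an exponent that grows with the dimension. Ying and Zhou [7] treat the union of Gaussian spaces for i.i.d. data. These results do not determine the additive cost of an unknown width, and we know of no earlier matching bounds for it.

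Section 2 proves the upper bound and Section 3 the lower bound. Borrowed techniques are credited where they are used.

### 1.1 Preliminaries and notation

The pattern space $\mathcal X$ is a subset of a real Hilbert space, with diameter at most $D>0$. For $\alpha\ge0$ let $k_\alpha(x,x')=\exp(-\alpha\|x-x'\|^2)$, with complete reproducing kernel space $\mathcal H_\alpha$ and norm $\|\cdot\|_\alpha$. We absorb the scale constant of [1] into $\alpha$, so that $\alpha\in[0,s_0]$, and we put $\rho=s_0D^2$.

On trial $t$ the learner sees $x_t\in\mathcal X$, predicts $\hat y_t$, sees $y_t\in[r_1,r_2]$ and suffers the loss $(y_t-\hat y_t)^2$. We write $Y=(r_2-r_1)/2$. For a finite data sequence $S$ we write $\mathrm{Loss}_S(f)=\sum_t(y_t-f(x_t))^2$. Given $L\ge0$ and $H>0$, put
$$M=(\sqrt L+H)^2,\qquad \eta=H/\sqrt M,\qquad\text{so that}\quad L=(1-\eta)^2M,\quad H^2=\eta^2M .$$

For a sequence of patterns and a coefficient vector $a$, let $Z_\alpha(a)=\sum_{s,t}a_sa_tk_\alpha(x_s,x_t)$. The Euclidean norm of $a$ is $|a|$, and $e_1,e_2,\dots$ are the standard basis vectors. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

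We use two standard martingale inequalities, for martingales that start at 0.

- (Davis [8].) A real martingale with increments $\Delta_t$ satisfies $\mathbb E|\sum_t\Delta_t|\le C\,\mathbb E(\sum_t\Delta_t^2)^{1/2}$.
- (Pinelis [9].) A Hilbert space martingale with at most $T$ increments, each of norm at most $b$, ends with norm at least $r$ with probability at most $2\exp(-r^2/(2Tb^2))$.

## 2 Predicting relative to a union of Gaussian kernel spaces at a doubly logarithmic price

The second layer of the algorithm is Vovk's Aggregating Algorithm, whose guarantee we quote.

**Theorem 1 (Vovk [10]).** *Suppose that the outcomes and the predictions of $N$ experts lie in $[r_1,r_2]$. On every sequence, the square loss of the Aggregating Algorithm exceeds that of the best expert by at most $2Y^2\ln N$.*

Until Theorem 2 we normalize $Y=1$. We set
$$B=M+10,\qquad p=\lceil5\ln B\rceil,\qquad \delta=c_0/p^2,$$
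where $c_0\in(0,1)$ is the absolute constant of Lemma 4.

> **Algorithm 1.**
>
> **Parameters:** $L$, $H$, $s_0$, $D$ and the outcome range.
>
> **Initialization:** Let $I_0=[0,c_0D^{-2}]$ and $I_i=[c_0D^{-2}(1+\delta)^{i-1},\,c_0D^{-2}(1+\delta)^i]$ for $i\ge1$. Let $N$ be least such that $I_0,\dots,I_{N-1}$ cover $[0,s_0]$. Create one unit for each of these intervals.
>
> **Predict:** On receiving $x_t$, unit $i$ predicts by the rule in the proof of Lemma 1 for $I_i$. The Aggregating Algorithm combines these predictions into $\hat y_t$.
>
> **Update:** Pass $y_t$ to both layers.

We analyse the units through random data sequences.

**Definition 1.** *For an interval $I$ of widths, the* reserve *of a data sequence $S$ is*
$$\Lambda(S)=L-\inf\{\mathrm{Loss}_S(f):\alpha\in I,\ f\in\mathcal H_\alpha,\ \|f\|_\alpha\le H\}.$$
*The sequence is* admissible *if $\Lambda(S)\ge0$.*

*A* tree *is a random finite data sequence with finitely many realizations, in which the outcomes before trial $t$ determine whether that trial occurs and what $x_t$ is. Write $\mathbb E_{t-1}$ for expectation given those outcomes, and put*
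$$g_t=y_t-\mathbb E_{t-1}y_t,\qquad w_t=g_t^2+\mathbb E_{t-1}g_t^2,\qquad V=\sum_tg_t^2,\qquad W=\sum_tw_t .$$
*A tree is admissible if all its realizations are. Its* value *is $\mathbb E[V+\Lambda]$.*

Deleting trials cannot decrease the reserve. We have $w_t\le5$ and $\mathbb E_{t-1}w_t=2\mathbb E_{t-1}g_t^2$. In sums over trials we extend short realizations by dummy trials with $g_t=w_t=0$, which do not enter $\Lambda$.

The first lemma is a horizon-free form of the usual minimax duality of online learning [11, 12].

**Lemma 1.** *Suppose that every admissible tree has value at most $v$. Then some deterministic algorithm, predicting in $[r_1,r_2]$, has loss at most $v-\Lambda(S)$ on every admissible sequence $S$.*

*Proof.* For admissible $S$, let $U(S)$ be the supremum of the values of admissible trees that begin deterministically with $S$. Then $\Lambda(S)\le U(S)\le v$.

Fix the next pattern $x$. For each $y$ such that the extension $S(x,y)$ is admissible, put $R_y^2=U(S)-U(S(x,y))\ge0$. Take two such outcomes $y,y'$, and branch to them with probabilities $\lambda$ and $1-\lambda$. This gives
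$$\lambda(1-\lambda)(y-y')^2\le\lambda R_y^2+(1-\lambda)R_{y'}^2 .$$
Optimizing over $\lambda\in(0,1)$ yields $|y-y'|\le R_y+R_{y'}$.

The compact intervals $[y-R_y,y+R_y]$, together with $[r_1,r_2]$, therefore intersect pairwise. Hence they have a common point $\hat y$, which the algorithm predicts. Its loss on the trial is at most the decrease of $U$, and summing over the trials proves the claim. After an inadmissible history the algorithm predicts $r_1$. ∎

Call a random variable $X\ge0$ *standard* if $\mathbb P(X>t)\le e^{-t}$ for all $t\ge0$. The next lemma follows the supermartingale method for PAC-Bayes bounds [13], using a self-normalized supermartingale of the type in [14].

**Lemma 2.** *Fix a tree and a probability measure $\pi$. Let $\xi_t(\omega)$ be real, measurable in $\omega$, and determined by the outcomes before trial $t$. There is a standard $X$ such that*
$$\Big(\sum_{t\le r}g_t\,\mathbb E_{\pi'}\xi_t\Big)^2\le C\,\Theta\,(A+X)$$
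*holds simultaneously for all $r$, all probability measures $\pi'$, and all finite $\Theta>0$ and $A$ satisfying*
$$\Theta\ge\sum_{t\le r}w_t\mathbb E_{\pi'}\xi_t^2,\qquad A\ge1+\mathrm{KL}(\pi'\|\pi)+|\ln\Theta| .$$

*Proof.* We have $e^{z-z^2/2}\le1+z+z^2/2$ for real $z$. So for each $\lambda$ and $\omega$,
$$\exp\Big(\lambda\sum_{t\le r}g_t\xi_t-\frac{\lambda^2}2\sum_{t\le r}w_t\xi_t^2\Big)$$
is a supermartingale in $r$. Average it over $\omega\sim\pi$ and over $\lambda=\pm2^i$, $i\in\mathbb Z$, with weights $2^{-|i|}/6$. Let $e^X$ be the maximum of this average over $r\ge0$. Ville's maximal inequality shows that $X$ is standard.

The Donsker–Varadhan inequality gives, for every $i$,
$$2^i\Big|\sum_{t\le r}g_t\mathbb E_{\pi'}\xi_t\Big|\le\tfrac12 4^i\Theta+\mathrm{KL}(\pi'\|\pi)+X+\ln(6\cdot2^{|i|}).$$
Choose $2^i$ within a factor 2 of $\sqrt{(A+X)/\Theta}$. Then $|i|\le C(A+X)$, and the bound follows. ∎

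To compare nearby widths we use the functions
$$u(x,z)=k_{1/p}(x,z),\qquad P_j(u)=u^p(1-u)^j,\qquad\Phi_j(x,z)=P_j(u(x,z)).$$
For $\alpha\in[1,1+\delta]$ put $\vartheta=p(\alpha-1)\in[0,1]$. The binomial series gives
$$k_\alpha=u^pu^\vartheta=k_1+\sum_{j\ge1}(-1)^j\binom\vartheta j\Phi_j,\qquad\Big|\binom\vartheta j\Big|\le p\delta.\tag{1}$$

The following lemma bounds sums of the $\Phi_j$ by the amount of data near $z$. Obtaining uniformity in $z$ by a Gaussian perturbation is a familiar device from PAC-Bayes margin bounds [15]. We use a complex perturbation, which leaves the mean of a polynomial unchanged.

**Lemma 3.** *Fix a tree with $W\le B^3$, and put*
$$Q_r(z)=B^{-3}+\sum_{t\le r:\ x_t\ne z}w_tk_1(x_t,z)^2 .$$
*For each $j\ge1$ there is a standard $X_j$ such that, for all $r$ and all patterns $z$ occurring in the tree,*
$$\sum_{t\le r}w_t\Phi_j(x_t,z)^2\le Cj^{-6}Q_r(z),\qquad\Big(\sum_{t\le r}g_t\Phi_j(x_t,z)\Big)^2\le Cj^{-4}(p^2+X_j)\,Q_r(z).$$

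*Proof.* The tree has finitely many patterns. So there are real unit vectors $\phi(x)$, in a space of finite dimension, with $\phi(x)\cdot\phi(z)=u(x,z)$. Let $G$ have independent circular complex Gaussian coordinates with $\mathbb E|G_i|^2=1$, and let $\sigma=1/(pj)$. Let $\pi$ be the law of $\sigma G$, and let $\pi_z$ be the law of
$$\phi(z)+\sigma\big(G-(1-B^{-3})(G\cdot\phi(z))\phi(z)\big).$$
The formula for the divergence of two Gaussians gives $\mathrm{KL}(\pi_z\|\pi)\le p^2j^2+6\ln B$.

For $\omega\sim\pi_z$ we have $\omega\cdot\phi(x)=u+\zeta$, where $u=u(x,z)$ and $\zeta$ is a centred circular Gaussian. By rotation invariance, $\mathbb EP_j(u+\zeta)=P_j(u)$. Also $|\zeta|\le\sigma\chi$ for a variable $\chi$ with $\mathbb P(\chi>t)=e^{-t^2}$. When $x=z$ we have $|\zeta|=B^{-3}\sigma\chi$.

We bound $|P_j(u+\zeta)|\le(u+|\zeta|)^p(1-u+|\zeta|)^j$ in three cases.

- If $1/2\le u<1$, it is at most $u^p2^{-j}e^{4\chi}$.
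- If $u=1$, that is if $x=z$, it is at most $B^{-3}2^{1-j}\chi e^{3\chi}$.
- If $u<1/2$, multiply the inequalities
$$(u+\sigma\chi)^{p-3}\le2^{3-p}e^{2\chi},\qquad(u+\sigma\chi)^3\le6j^{-3}e^{ju+\chi},\qquad(1-u+\sigma\chi)^j\le e^{-ju+\chi}.$$
Since $2^{-p}\le B^{-3}$, the product is at most $48B^{-3}j^{-3}e^{4\chi}$.

In all cases,
$$\mathbb E|P_j(u+\zeta)|^2\le Cj^{-6}\big(k_1(x,z)^2\mathbf 1_{x\ne z}+B^{-6}\big).$$
Put $\xi_t(\omega)=\operatorname{Re}P_j(\omega\cdot\phi(x_t))$. Then $\mathbb E_{\pi_z}\xi_t=\Phi_j(x_t,z)$, and
$$\sum_{t\le r}w_t\mathbb E_{\pi_z}\xi_t^2\le\Theta:=Cj^{-6}Q_r(z).$$
Jensen's inequality gives the first claim. Since $B^{-3}\le Q_r(z)\le2B^3$, Lemma 2 applies with $A=Cp^2j^2$ and gives the second. ∎

We now come to the main lemma. The idea is that patterns reveal the width only through their correlations, and correlations also make the outcomes easier to predict. One quantity, $\Gamma$ below, controls both effects.

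**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. If $I=[0,c_0D^{-2}]$, or $I=[\alpha_0,(1+\delta)\alpha_0]$ with $\alpha_0>0$, then every admissible tree has value at most $M+2$.*

*Proof.* **Step 1: truncation.** We use induction on the depth $\ell$ of the tree. The empty tree has value $L\le M$. A single trial has variance at most 1, and the continuations of an admissible tree are admissible trees. So the induction hypothesis shows that admissible trees of depth at most $\ell$ have value at most $M+3\le B$. In particular they have $\mathbb EV\le B$.

Stop the tree as soon as $\sum_tw_t\ge2B^2$. Since $\mathbb EW\le2B$, this happens with probability at most $1/B$. Stopping therefore lowers the value by at most 1. It now suffices to prove the bound $M+1$ for a tree with $\mathbb EV\le B$ and $W\le2B^2+5\le B^3$.

**Step 2: a dual vector.** Let $\alpha_0=\min I$ and $k_{st}=k_{\alpha_0}(x_s,x_t)$. Define
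$$q_s=\sum_{t<s}w_tk_{st}^2,\qquad\Gamma_0=\frac{10}\eta,\qquad\Gamma_s^2=\Gamma_{s-1}^2+w_sq_s,\qquad\kappa_s=\frac1{2\Gamma_{s-1}},\qquad\Gamma=\Gamma_\ell .$$
Note that $\kappa_s\le\eta/20$ and $\Gamma\le\Gamma_0+B^3$.

Split the matrix $(\sqrt{w_tw_{t'}}\,k_{tt'})_{t,t'<s}$ into its diagonal and the rest, and bound the rest in Frobenius norm. This shows that its operator norm is at most $5+\sqrt2\,\Gamma_{s-1}\le2\Gamma_{s-1}$. The operator $\sum_{t<s}w_t\,k_{\alpha_0}(x_t,\cdot)\otimes k_{\alpha_0}(x_t,\cdot)$ has the same norm, so $q_s\le2\Gamma_{s-1}$. Hence $\Gamma_s^2\le2\Gamma_{s-1}^2$.

Since $\kappa_sq_s$ is determined before $y_s$ is drawn,
$$F:=\mathbb E\sum_sg_s^2\kappa_sq_s=\frac14\,\mathbb E\sum_s\frac{\Gamma_s^2-\Gamma_{s-1}^2}{\Gamma_{s-1}},\qquad\text{so}\qquad\tfrac12\mathbb E(\Gamma-\Gamma_0)\le F\le\mathbb E\Gamma.\tag{2}$$
Using $z-1\le2\ln z$ on $[1,2]$, we also have
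$$\sum_sw_s\kappa_s^2q_s=\frac14\sum_s\Big(\frac{\Gamma_s^2}{\Gamma_{s-1}^2}-1\Big)\le\ln\frac\Gamma{\Gamma_0}\le p.\tag{3}$$

Define vectors in $\mathbb R^\ell$ by
$$b_s=\sum_{t<s}w_tk_{st}e_t,\qquad\nu_s=e_s-\kappa_sb_s,\qquad a^r=\sum_{s\le r}g_s\nu_s,\qquad a=a^\ell .$$
Then $(a^r)$ is a martingale, and $\mathbb E\langle a,y\rangle=\mathbb EV$.

For $\alpha\in I$ and $\|f\|_\alpha\le H$, the Cauchy–Schwarz inequality gives
$$\langle a,y\rangle\le|a|\sqrt{\mathrm{Loss}_S(f)}+H\sqrt{Z_\alpha(a)}.$$
Let $\mathrm{Loss}_S(f)$ tend to its infimum $L-\Lambda$. If $\eta<1$, then
$$2|a|\sqrt{L-\Lambda}\le(1-\eta)|a|^2+\frac{L-\Lambda}{1-\eta}\le(1-\eta)(|a|^2+M)-\Lambda .$$
If $\eta=1$, then $L=\Lambda=0$ and the two ends of this chain vanish. Also $2H\sqrt{Z}\le\eta(M+Z)$. Therefore
$$2\langle a,y\rangle+\Lambda\le M+(1-\eta)|a|^2+\eta\sup_{\alpha\in I}Z_\alpha(a).\tag{4}$$

We have $|\nu_s|^2\le1+5\kappa_s^2q_s\le1+\frac\eta4\kappa_sq_s$. The operator norm bound gives $Z_{\alpha_0}(b_s)\le2\Gamma_{s-1}q_s$, and so
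$$Z_{\alpha_0}(\nu_s)=1-2\kappa_sq_s+\kappa_s^2Z_{\alpha_0}(b_s)\le1-\kappa_sq_s .$$
Orthogonality of martingale increments now yields
$$\mathbb E\big[(1-\eta)|a|^2+\eta Z_{\alpha_0}(a)\big]\le\mathbb EV-\tfrac34\eta F .$$
Put $\Delta=\mathbb E\sup_{\alpha\in I}\big(Z_\alpha(a)-Z_{\alpha_0}(a)\big)$. Taking expectations in (4) and using (2), we get
$$\mathbb E[V+\Lambda]\le M-\tfrac38\eta\,\mathbb E(\Gamma-\Gamma_0)+\eta\Delta .$$
Since $\eta\Gamma_0=10$, it remains to prove that
$$\Delta\le\tfrac1{10}\mathbb E\Gamma.\tag{5}$$

**Step 3: proof of (5) when $\alpha_0>0$.** Rescale the patterns so that $\alpha_0=1$. By (1),
$$\Delta\le\mathbb E\sum_sg_s^2\sup_{\alpha\in I}\big(Z_\alpha(\nu_s)-Z_1(\nu_s)\big)+2p\delta\sum_{j\ge1}\mathbb E|N_j|.\tag{6}$$
Here
$$\psi_{j,r}(z)=\sum_{t\le r}a^r_t\Phi_j(x_t,z),\qquad N_j=\sum_sg_s\Big(\psi_{j,s-1}(x_s)-\kappa_s\sum_{t<s}w_tk_{st}\psi_{j,s-1}(x_t)\Big).$$

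Consider the first term of (6). The entries of $b_s$ are nonnegative, so $Z_\alpha(b_s)\le Z_1(b_s)$. Treating $k\ge B^{-3}$ and $k<B^{-3}$ separately shows that $k^2(1-k^\delta)\le p\delta k^2+B^{-6}$ for $k\in(0,1]$. Hence
$$Z_\alpha(\nu_s)-Z_1(\nu_s)\le2\kappa_s\sum_{t<s}w_tk_{st}^2(1-k_{st}^\delta)\le2\kappa_s(p\delta q_s+B^{-3}).$$
By (2), the first term of (6) is at most $2p\delta\,\mathbb E\Gamma+10^{-3}$.

For the second term, put $h_s=\sum_{t<s}\sqrt{w_t}\,k_{st}e_t$ and $R^r=\sum_{s\le r}g_s\kappa_sh_s$. Then $|h_s|^2=q_s$, and $a^r_t=g_t-\sqrt{w_t}R^r_t$ for $t\le r$.

Apply Lemma 2 with $\xi_s(\omega)=\kappa_s\langle\omega,h_s\rangle$. Let $\pi$ be the standard Gaussian measure on $\mathbb R^\ell$, and let $\pi'$ be its shift by a unit vector in the direction of $R^r$. Then $\mathbb E_{\pi'}\xi_s^2\le2\kappa_s^2q_s$, so by (3) we may take $\Theta=A=2p$. We obtain a standard $X_0$ with
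$$|R^r|^2\le Cp(p+X_0)\qquad\text{for all }r.$$

Write $\Xi_j=p+X_0+X_j$. Both parts of Lemma 3 and the Cauchy–Schwarz inequality give
$$\psi_{j,r}(z)^2\le Cj^{-4}\,\Xi_j^2\,Q_r(z).$$
We have $Q_{s-1}(x_s)\le q_s+B^{-3}$. Because $Q_r(z)$ omits the patterns equal to $z$, we also have
$$\sum_{t<s}w_tQ_{s-1}(x_t)\le1+2(\Gamma_{s-1}^2-\Gamma_0^2)\le2\Gamma_{s-1}^2 .$$
By the Cauchy–Schwarz inequality again, the coefficient of $g_s$ in $N_j$ has absolute value at most
$$Cj^{-2}\,\Xi_j\Big(\sqrt{q_s+B^{-3}}+\kappa_s\sqrt{q_s}\,\Gamma_{s-1}\Big)\le Cj^{-2}\,\Xi_j\sqrt{q_s+B^{-3}} .$$
That coefficient is determined before $y_s$ is drawn, and $\sum_sg_s^2(q_s+B^{-3})\le\Gamma^2$. So Davis's inequality gives $\mathbb E|N_j|\le Cj^{-2}\,\mathbb E[\Xi_j\Gamma]$.

Every standard $X$ satisfies
$$\mathbb E[X\Gamma]\le p\,\mathbb E\Gamma+e^{-p}(\Gamma_0+B^3)\le(p+2)\,\mathbb E\Gamma .$$
Thus $\mathbb E|N_j|\le Cpj^{-2}\,\mathbb E\Gamma$, and (6) becomes $\Delta\le Cp^2\delta\,\mathbb E\Gamma+10^{-3}$. Since $p^2\delta=c_0$ and $\Gamma\ge10$, (5) holds when $c_0$ is small enough.

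**Step 4: proof of (5) when $\alpha_0=0$.** Now $k_{st}=1$ for all $s,t$. So $\nu_s$ has $\ell_1$-norm $1+\kappa_sq_s\le2$, and
$$\Gamma^2\ge100+\tfrac12(W^2-5W)\ge W^2/4 .$$
In particular $\mathbb EV\le\mathbb E\Gamma$.

Translate the patterns so that $\|x_t\|\le D$, and let $G$ be a standard real Gaussian vector in their span. Put $J(\beta)=\sum_ta_te^{i\beta\langle G,x_t\rangle}$, viewed as an element of $L^2$ of the law of $G$. Then $Z_\alpha(a)=\|J(\sqrt{2\alpha})\|^2$.

The derivative $J'(\beta)$ is a sum of martingale increments of norm at most $2D|g_s|$, so $\mathbb E\|J'(\beta)\|^2\le4D^2\,\mathbb EV$. For $\alpha\in I$,
$$\sqrt{Z_\alpha(a)}\le\sqrt{Z_0(a)}+\int_0^{\sqrt{2c_0}/D}\|J'(\beta)\|\,d\beta .$$
The integral has second moment at most $8c_0\,\mathbb EV$, and $\mathbb EZ_0(a)\le\mathbb EV$. Hence $\Delta\le(2\sqrt{8c_0}+8c_0)\,\mathbb E\Gamma$, which gives (5) for small $c_0$. ∎

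**Theorem 2.** *Let $\mathcal X$ be a subset of a real Hilbert space with diameter at most $D$. Let $s_0>0$, $L\ge0$, $H>0$ and $r_1<r_2$ be given. There is a deterministic algorithm such that, on every finite data sequence $S$ in $\mathcal X\times[r_1,r_2]$,*
$$\sum_t(y_t-\hat y_t)^2\le\mathrm{Loss}_S(f)+2H\sqrt L+H^2+Y^2\Big[4\ln\ln\Big(\frac M{Y^2}+10\Big)+2\ln\ln(\rho+e)+C\Big]$$
*for every $\alpha\in[0,s_0]$ and every $f\in\mathcal H_\alpha$ with $\|f\|_\alpha\le H$ and $\mathrm{Loss}_S(f)\le L$.*

*Proof.* Dividing the outcomes, $\sqrt L$ and $H$ by $Y$, we may assume that $Y=1$. Run Algorithm 1, and consider a unit whose interval contains $\alpha$. For that interval, $\Lambda(S)\ge L-\mathrm{Loss}_S(f)\ge0$. By Lemmas 1 and 4, the loss of the unit is at most
$$M+2-\Lambda(S)\le\mathrm{Loss}_S(f)+2H\sqrt L+H^2+2 .$$
The number of units is $N\le C(\ln B)^2\ln(\rho+e)$, so Theorem 1 completes the proof. ∎

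## 3 Forcing the same price in high dimension

In this section the outcome range is $[-1,1]$, $H\ge1$, and $M$ exceeds a large absolute constant. Thus $\eta\ge M^{-1/2}$. Symbols that were local to the proofs of Section 2 are reused.

Let $d=\lfloor(\ln M)/100\rfloor$. Let $m$ be the least multiple of $d^2$ with $m\ge e^{4d}/\eta$, and let $\kappa=d/\sqrt m$. We build a random block of $2m$ trials whose patterns are almost orthogonal in feature space, but whose outcomes locate the width to relative precision of order $1/d^2$.

**Definition 2.** *Draw the following independently:*

- *$m/d^2$ uniformly random orthonormal bases of $\mathbb R^{d^2}$, listed together as $\xi_1,\dots,\xi_m$;*
- *uniformly random unit vectors $\zeta_1,\dots,\zeta_m\in\mathbb R^{d^2}$;*
- *uniformly random signs $\sigma_1,\dots,\sigma_m$.*

*The map $U\zeta=\kappa(\sigma_i\langle\xi_i,\zeta\rangle)_{i\le m}$ is an isometry into $\mathbb R^m$. In $\mathbb R^{d^2}\oplus\mathbb R^m\oplus\mathbb R^{2m}$ put*
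$$x_i=(\sqrt d\,\xi_i,\ \sqrt d\,e_i,\ e_i),\qquad z_i=(\sqrt d\,\zeta_i,\ \sqrt d\,U\zeta_i,\ e_{m+i}).$$
*The* block with parameter $\beta\ge1$ *first presents $x_1,\dots,x_m$ with the outcomes $\sigma_1,\dots,\sigma_m$. It then presents the* probes *$z_1,\dots,z_m$, with fresh independent $\pm1$ outcomes of mean*
$$\mu(\beta)=\eta m\,\mathbb E[\sigma_1k_\beta(x_1,z_1)].$$

Let $\boldsymbol\mu$ be the vector of outcome means, which is 0 at each $x_i$ and $\mu(\beta)$ at each $z_i$. Let $g=y-\boldsymbol\mu$, and let $K$ be the Gram matrix of $k_\beta$ on the block. Put $\tau(\beta)=\exp(-4d(\min(\beta,2)-1))$.

**Lemma 5.** *The function $\mu$ is continuous, and for all $\beta\ge1$,*
$$\mu(1)\ge c\kappa,\qquad|\mu(\beta)|\le C\kappa\,\tau(\beta),\qquad\mathbb E\,\big|\eta(K-\mathrm{Id})g-\boldsymbol\mu\big|^2\le C\tau(\beta)^2 .$$
*In particular $|\mu(\beta)|<1$, so the block is well defined.*

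*Proof.* Continuity follows from bounded convergence. Put $\gamma=e^{-4d\min(\beta,2)}$, so that $\tau(\beta)\le\eta m\gamma\le2\tau(\beta)$.

All patterns have squared norm $2d+1$, and distinct patterns have squared distance at least 2. Their inner products are
$$\langle x_i,x_{i'}\rangle=d\langle\xi_i,\xi_{i'}\rangle,\qquad\langle z_i,z_{i'}\rangle=2d\langle\zeta_i,\zeta_{i'}\rangle\quad(i\ne i'),\qquad\langle x_i,z_{i'}\rangle=(1+\kappa\sigma_i)\,s,$$
where $s=d\langle\xi_i,\zeta_{i'}\rangle$. The variable $s$ is $d$ times a coordinate of a uniform unit vector in $\mathbb R^{d^2}$. So it is symmetric, $\mathbb Es^2=1$, and $\mathbb Ee^{\lambda s}\le e^{\lambda^2/2}$. Each of the inner products above is bounded in absolute value by twice a variable distributed as $|s|$. For any two distinct patterns it follows that
$$\mathbb E\,k_\beta^2\le C\gamma^2.\tag{7}$$
This is direct for $\beta\le2$, and follows by monotonicity for $\beta>2$.

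Let $k^\pm=\exp(-\beta(4d+2-2(1\pm\kappa)s))$ be the values of $k_\beta(x_i,z_{i'})$ for $\sigma_i=\pm1$. Then
$$\sigma_ik_\beta(x_i,z_{i'})=\sigma_ik^{\rm e}_i+k^{\rm o}_i,\qquad k_i^{\rm e}=\frac{k^++k^-}2,\qquad k_i^{\rm o}=\frac{k^+-k^-}2=e^{-\beta(4d+2)}e^{2\beta s}\sinh(2\beta\kappa s).$$
Both $k^{\rm e}_i$ and $k^{\rm o}_i$ are independent of the signs. By (7), $\mathbb E(k_i^{\rm e})^2\le C\gamma^2$.

For $\beta\le2$ the formula gives $\mathbb E(k_i^{\rm o})^2\le C\kappa^2\gamma^2$. This extends to $\beta>2$, because $|k_i^{\rm o}|$ is nonincreasing in $\beta\ge1$. Indeed, it is half the integral of $\beta e^{-\beta t}$ between two squared distances, both at least 2.

Since $\mu(\beta)=\eta m\,\mathbb Ek_i^{\rm o}$, the upper bound on $|\mu|$ follows. At $\beta=1$, symmetry of $s$ gives
$$\mathbb Ek_i^{\rm o}=e^{-4d-2}\,\mathbb E[\sinh(2s)\sinh(2\kappa s)]\ge4\kappa e^{-4d-2},$$
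which proves the lower bound on $\mu(1)$.

Each coordinate of $\eta(K-\mathrm{Id})g$ is the sum of a contribution from the $x$'s and a contribution from the probes. Except for the contribution of the $x$'s at a probe, these are sums of orthogonal terms. By (7) they have second moment at most $C\eta^2m\gamma^2$.

The remaining contribution, after subtracting $\mu(\beta)$, is
$$\eta\sum_i\sigma_ik_i^{\rm e}+\eta\sum_i(k_i^{\rm o}-\mathbb Ek_i^{\rm o}).$$
The first sum has orthogonal terms and obeys the same bound. For the second, condition on $\zeta_{i'}$. The $m/d^2$ bases then contribute independent centred sums, so the second moment is at most
$$C\eta^2\,\frac m{d^2}\,d^4\kappa^2\gamma^2=C\eta^2d^4\gamma^2\le C\eta^2m\gamma^2 .$$
Summing over the $2m$ coordinates gives $C(\eta m\gamma)^2\le C\tau(\beta)^2$. ∎

The proof of the next theorem uses the classical lower bound of Bayes regret by mutual information (see [16]). It spends the unused budget on nearly orthogonal patterns, as in the lower bound of [3].

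**Theorem 3.** *There are absolute constants $M_0$ and $C$ for which the following holds. Let $L\ge0$, $H\ge1$ and $M\ge M_0$. Let $\mathcal X$ be a Euclidean ball of diameter $D$ and dimension at least $2M$, and suppose that $\ln^2M\le\rho\le\exp(M^{1/200})$. Then for every deterministic algorithm there are a data sequence $S$ with outcomes $\pm1$, a width $\alpha\in[0,s_0]$, and $f\in\mathcal H_\alpha$ such that $\|f\|_\alpha\le H$, $\mathrm{Loss}_S(f)\le L$, and*
$$\sum_t(y_t-\hat y_t)^2\ge M+4\ln\ln M+2\ln\ln\rho-C .$$

*Proof.* Clipping the predictions to $[-1,1]$ can only lower the loss, so we assume that they are clipped. Centre $\mathcal X$ at the origin.

**Step 1: a random sequence.** By Lemma 5 there is an absolute constant $C_1\ge1$ such that $|\mu(\beta)|\le\mu(1)/4$ for all $\beta\ge1+C_1/d$. By continuity there are $\beta_1,\dots,\beta_d\in[1,1+C_1/d]$ with
$$\mu(\beta_i)=\tfrac12\mu(1)(1+i/d).$$
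Put
$$N=\Big\lfloor\frac{d\ln\rho}{4C_1}\Big\rfloor\le e^d,\qquad\alpha_j=\rho^{3/4}D^{-2}(1+C_1/d)^{j-1}\quad(1\le j\le N).$$
Draw $(\theta,\varphi)$ uniformly from $\{1,\dots,N\}\times\{1,\dots,d\}$, and let $\alpha=\alpha_\theta\beta_\varphi$. Then $\rho^{3/4}D^{-2}\le\alpha\le s_0$.

Draw the vectors and signs of $N$ blocks, independently of each other and of $(\theta,\varphi)$. Present the blocks $j=1,\dots,\theta$, where block $j$ has parameter $\alpha/\alpha_j$. Its patterns are scaled by $\alpha_j^{-1/2}$ and then shifted by $D/4$ along one further coordinate. Different blocks use disjoint sets of coordinates.

The number of trials is at most $T:=2mN\le4M^{1/20}/\eta\le4M^{0.55}$. Fewer than $M$ coordinates are used. All patterns lie in $\mathcal X$, since their squared norms are at most $D^2/16+(2d+1)\rho^{-3/4}D^2$.

Kernel values between different blocks are at most $\exp(-\rho^{3/4}/8)$. We call a quantity *negligible* if, like this one, it is eventually smaller than every fixed power of $1/M$. Finally,
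$$\sum_{j\le\theta}\tau(\alpha/\alpha_j)\le\sum_{j\le\theta}\big(e^{-4C_1(\theta-j)}+e^{-4d}\big)\le C.\tag{8}$$

**Step 2: the comparator's cost.** From now on $y,\boldsymbol\mu,g$ refer to the whole sequence, $x_t$ is its $t$-th pattern, and $K$ is its Gram matrix for $k_\alpha$.

Each pattern has a coordinate of size at least $\alpha^{-1/2}$ on which all other patterns vanish. Factoring out these coordinates writes $K$ as a positive semidefinite matrix plus a diagonal matrix with entries at least $1-e^{-2}$. Hence
$$K\succeq\tfrac12\mathrm{Id},\qquad A:=(1-\eta)\mathrm{Id}+\eta K\succeq\tfrac12\mathrm{Id}.$$
Define
$$a=A^{-1}y,\qquad\Psi=\langle y,A^{-1}y\rangle=(1-\eta)|a|^2+\eta Z_\alpha(a),\qquad\varepsilon=\eta(K-\mathrm{Id})g-\boldsymbol\mu .$$
Then $y=Ag-\varepsilon$, and so
$$\Psi=\langle g,Ag\rangle-2\langle g,\varepsilon\rangle+\langle\varepsilon,A^{-1}\varepsilon\rangle .$$

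Given $\theta,\varphi$ and all the vectors $\xi,\zeta$, the $g_t$ are martingale differences, and $x_t$ and $\boldsymbol\mu_t$ are determined by the past. Therefore $\mathbb E\langle g,Ag\rangle=\mathbb E|g|^2$ and $\mathbb E\langle g,\varepsilon\rangle=0$. Lemma 5 and (8) give $\mathbb E|\varepsilon|^2\le C$, the terms between blocks being negligible. Thus
$$\mathbb E\Psi\le\mathbb E|g|^2+C.\tag{9}$$
Fix values of the vectors $\xi,\zeta$ for which (9) holds conditionally. The remaining probability space is finite.

**Step 3: the learner's cost.** The expected loss of the algorithm is
$$\mathbb E|g|^2+\mathbb E\sum_t(\hat y_t-\boldsymbol\mu_t)^2 .$$
Let $O$ be the record of the probe outcomes, together with a bit after each block that says whether another block follows. All entropies below are conditional on the signs $\sigma$ of the $N$ blocks, which are independent of $(\theta,\varphi)$.

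The record determines $\theta$. The average probe outcome in block $\theta$ has variance at most $1/m$. Its possible means are equally spaced, with gap $\mu(1)/(2d)\ge c/\sqrt m$. Rounding gives an integer estimate of $\varphi$ whose error has bounded second moment, and hence bounded entropy. So the mutual information between $(\theta,\varphi)$ and $O$ is at least $\ln(Nd)-C$.

Expand this information by the chain rule. The probe mean is at most $\mu(1)/4$ before block $\theta$, and at least $\mu(1)/2$ in block $\theta$. By Hoeffding's inequality, each continuation bit can be guessed from the preceding block with error probability at most $e^{-cd^2}$. By Fano's inequality and $N\le e^d$, the bits contribute at most $C$ in total.

For $\pm1$ variables with means $v,v'\in[-b,b]$, the Kullback–Leibler divergence is at most $(v-v')^2/(2(1-b^2))$, because its second derivative in $v$ is $1/(1-v^2)$. Apply this with $b=C\kappa$, with $v=\boldsymbol\mu_t$, and with $v'$ the posterior mean of $\boldsymbol\mu_t$. The posterior mean has no larger mean square error than $\hat y_t$. So the probe outcomes contribute at most $\mathbb E\sum_t(\hat y_t-\boldsymbol\mu_t)^2/(2(1-C\kappa^2))$.

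Since $\kappa^2\ln(Nd)\le1$, these bounds and (9) give
$$\mathbb E\Big[\sum_t(y_t-\hat y_t)^2-\Psi\Big]\ge2\ln(Nd)-C.\tag{10}$$

**Step 4: choosing a realization.** We always have $|a|^2\le4T$. Since $A$ and $K$ commute,
$$Z_\alpha(a)\le4Z_\alpha(y)\le8Z_\alpha(g)+8\Big(\sum_t|\boldsymbol\mu_t|\Big)^2\le8Z_\alpha(g)+Cd^2m,$$
where the last step uses Lemma 5 and (8). By Pinelis's inequality, $Z_\alpha(g)\le M^{1/5}/\eta$ except with negligible probability.

On the exceptional event the bracket in (10) is at most $4T$. So some realization outside that event satisfies
$$\sum_t(y_t-\hat y_t)^2\ge\Psi+2\ln(Nd)-C.\tag{11}$$
Fix it, and put $b_1=|a|^2/M$ and $b_2=(Z_\alpha(a)+1)/M$. Since $\eta M\ge\sqrt M$,
$$\max(b_1,b_2)\le\frac{M^{1/4}}{\eta M}\le(\eta M)^{-1/2}.\tag{12}$$

**Step 5: spending the remaining budget.** Let $l=\sqrt{L(1-b_1)}$ and $h=H\sqrt{1-b_2}$. We have
$$2\sqrt{(1-b_1)(1-b_2)}=2-b_1-b_2-\big(\sqrt{1-b_1}-\sqrt{1-b_2}\big)^2\ge2-b_1-b_2-\max(b_1,b_2)^2 .$$
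Also $L+H\sqrt L=(1-\eta)M$ and $H^2+H\sqrt L=\eta M$. With (12), these give
$$(l+h)^2\ge M-(1-\eta)Mb_1-\eta Mb_2-1\ge M-\Psi-2 .$$

Append $\lfloor(l+h)^2\rfloor\le M$ further trials. Each pattern is $D/4$ times an unused coordinate vector, and each outcome is a sign at distance at least 1 from the prediction. By (11), the total loss of the algorithm is at least $M+2\ln(Nd)-C$. Since $Nd\ge c(\ln M)^2\ln\rho$, this is the claimed bound.

It remains to exhibit the comparator. Take
$$f_0=\eta\sum_{t\text{ in the blocks}}a_tk_\alpha(x_t,\cdot)+\frac h{l+h}\sum_{t\text{ appended}}y_tk_\alpha(x_t,\cdot).$$
The kernel values between an appended pattern and any other pattern are negligible. Suppose for a moment that they were zero. The residual vector on the blocks would be $y-\eta Ka=(1-\eta)a$. The loss of $f_0$ would then be at most $Lb_1+l^2=L$, and its squared norm at most
$$\eta^2Z_\alpha(a)+h^2=H^2(1-1/M).$$
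The true values and squared norm of $f_0$ differ negligibly from these idealized ones. The Gram matrix of the full sequence is at least $\frac12\mathrm{Id}$, by the argument of Step 2. So adding a function of negligible norm restores the idealized values exactly. The resulting $f$ has $\mathrm{Loss}_S(f)\le L$ and $\|f\|_\alpha\le H$. ∎

Theorems 2 and 3 together determine the minimax loss. Under the hypotheses of Theorem 3, consider the sequences with outcomes in $[-1,1]$ that have a comparator of norm at most $H$ and loss at most $L$, for some $\alpha\in[0,s_0]$. The least loss that a deterministic algorithm can guarantee on all of them is
$$(\sqrt L+H)^2+4\ln\ln M+2\ln\ln\rho+O(1).$$
This includes the noise-free case $L=0$. The same formula holds on the cubes of [1] when the dimension is $n=\lceil2M\rceil$ and $n^2\le\rho\le\exp(M^{1/200})$, because the inscribed ball has parameter $\rho/n\ge\sqrt\rho$.
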